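# PRESCRIBING THE METRIC REGULARITY OF LIPSCHITZ FUNCTIONS WITH FIXED SUBDIFFERENTIALS RELATIVE TO CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thinh, Qin and Yao gave a necessary condition for the metric regularity of a real-valued function through its limiting subdifferential relative to a set. We show that the $\mathscr C\times\mathbb R$-subdifferentials cannot give a characterization. For every $n\ge2$, we construct two Lipschitz functions on $\mathbb R^n$, one metrically regular everywhere and the other nowhere. They have the same proximal subdifferential and the same $\mathscr C\times\mathbb R$-subdifferential, at every point and for every closed convex set $\mathscr C$. More generally, let $A$ be the closure of a nonempty bounded connected open set, with $0\notin A$. A continuous function is the rate of surjection of a Lipschitz function with limiting subdifferential identically $A$ if and only if its values lie between $d(0,\operatorname{conv}A)$ and $d(0,A)$. All these rates are attained without changing any of the above subdifferentials.

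**Mathematics Subject Classification.** 49J52, 49J53, 26A16.

*Keywords and phrases:* metric regularity, subdifferential relative to a set, proximal subdifferential, rate of surjection.

## 1. Introduction

The Mordukhovich criterion describes the Aubin property and the metric regularity of a multifunction, together with their exact moduli, through the limiting coderivative [1, 2]. Versions relative to a convex set were obtained with the projectional coderivative in [3], with contingent coderivatives in [4], and with the limiting normal cone relative to a set in [5, 6]. In [6], Thinh, Qin and Yao also studied real-valued functions by means of the $\mathscr C\times\mathscr D$-subdifferential. Its singular version characterizes the local Lipschitz continuity relative to a convex set [[6], Theorem 5.3]. For metric regularity, their subdifferential result goes in one direction: by [[6], Theorem 5.4], the metric regularity of $f$ relative to $\mathscr C\times\mathscr D$ around $\bar x$, with $\mathscr D=f(\mathscr C)$, implies $0\notin\partial_{\mathscr C\times\mathscr D}f(\bar x)$.

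We ask how much more these subdifferentials can say. Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $\operatorname{sur}f(x)$ be its rate of surjection, that is, the reciprocal of its exact regularity modulus. The Mordukhovich criterion gives

$$
\operatorname{sur}f(x)=\min\{d(0,\partial f(x)),\ d(0,\partial(-f)(x))\}. \tag{1.1}
$$

The symmetry of the Clarke subdifferential [7] then yields

$$
d(0,\operatorname{conv}\partial f(x))\le\operatorname{sur}f(x)\le d(0,\partial f(x)). \tag{1.2}
$$

The upper bound can be strict, as for a function from $\mathbb R$ onto $\mathbb R$ that equals $-|x|$ near $0$. In that example, however, the loss of regularity can be read off from $\partial f(0)=\{-1,1\}$. One could therefore hope for a criterion that uses the whole mapping $\partial f$ or, following [6], the whole family of mappings $\partial_{\mathscr C\times\mathbb R}f$ with $\mathscr C$ convex. This family includes the subdifferentials of the restrictions of $f$ to all lines and all affine subspaces.

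It is known that subdifferentials need not determine a function up to a constant. Benoist [8] and Borwein, Girgensohn and Wang [9] constructed distinct Lipschitz functions on the line with a common proximal subdifferential, which is an open interval on a countable dense set and is empty elsewhere. Borwein and Wang found distinct differentiable functions with the same Clarke and limiting subdifferentials [10]. They also proved that a generic nonexpansive function has maximal Clarke subdifferential [11]. These results do not settle our question, since $\partial f$ does determine $\operatorname{sur}f$ on the line (Proposition 5.3) and wherever it is convex (by (1.2)). Limiting subdifferentials that are nonconvex on large sets were constructed in [12, 13], and differentiable functions whose limiting subdifferentials take many prescribed values were constructed in [14]. To our knowledge, earlier work gives neither functions with a common subdifferential mapping and different regularity, nor such examples with control relative to all convex sets.

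We prove that (1.2) is the only restriction in the following setting. Let $A$ be the closure of a nonempty bounded connected open set, with $0\notin A$. For each continuous function $\mu$ with values in $[d(0,\operatorname{conv}A),d(0,A)]$, Theorem 5.1 provides a Lipschitz function with $\partial f\equiv A$ and $\operatorname{sur}f=\mu$. Its proximal subdifferential does not depend on $\mu$. Neither do its $\mathscr C\times\mathscr D$-subdifferentials, for any closed convex $\mathscr C$ and any closed neighborhood $\mathscr D$ of the function value. When $n\ge2$ and $A$ is a spherical shell, the set of points where metric regularity fails can thus be any closed set. Nonconvex sets $\mathscr C$, and sets $\mathscr D$ having the function value on their boundary, are not treated.

The function is obtained as a limit of minima of finitely many functions. We constrain their gradients to lie in $A$, and the convex hull of their gradients to stay at distance more than $\mu$ from the origin. This controls $\partial f$ and $\partial(-f)$ separately. The form of the common proximal subdifferential is modeled on [8, 9], and the rapid oscillations in Lemma 3.7 are the basic device of convex integration [15].

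Section 2 collects definitions and known facts. Section 3 develops the steps of the construction. In Section 4, we compute the subdifferentials relative to convex sets from the behavior of a function along arcs. Section 5 contains the main theorem and the limits of the phenomenon, and Section 6 gives concluding remarks.

## 2. Preliminaries and auxiliaries

The space $\mathbb R^n$ carries the Euclidean norm, $\mathbb B(x,r)$ is a closed ball, and $\mathbb B:=\mathbb B(0,1)$. We put $d(x,\emptyset):=\infty$. The symbol $\operatorname{Lim\,sup}$ denotes the sequential outer limit, with constant sequences allowed. For a closed set $\mathscr C$ and $x\in\mathscr C$, let

$$
\mathscr R(x,\mathscr C):=\{v\mid x+tv\in\mathscr C\text{ for all small }t>0\},
$$

and let $N^p(x,\mathscr C)$ be the proximal normal cone. If $\mathscr C$ is convex, then $N(x,\mathscr C)$ is its normal cone and $\Pi(\cdot,\mathscr C)$ is the projection onto it. The function $f_{\mathscr C}$ equals $f$ on $\mathscr C$ and $\infty$ elsewhere.

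A vector $p$ belongs to the *proximal subdifferential* $\partial^pf(x)$ if, for some $M\ge0$,

$$
f(y)\ge f(x)+\langle p,y-x\rangle-M\|y-x\|^2\quad\text{for all }y\text{ near }x. \tag{2.1}
$$

Equivalently, $(p,-1)\in N^p((x,f(x)),\operatorname{epi}f)$. For continuous $f$, the *limiting subdifferential* is $\partial f(\bar x)=\operatorname{Lim\,sup}_{x\to\bar x}\partial^pf(x)$; see [[2], Chapter 8].

**Definition 2.1** ([6], Definitions 2.3 and 5.1, Proposition 2.5 (ii))**.** For closed sets $\Omega,\mathscr X\subset\mathbb R^{n+1}$, put

$$
N_{\mathscr X}(\bar z,\Omega):=\operatorname*{Lim\,sup}_{z\xrightarrow{\Omega\cap\mathscr X}\bar z}\big[N^p(z,\Omega\cap\mathscr X)\cap\mathscr R(z,\mathscr X)\big].
$$

The *$\mathscr X$-subdifferential* $\partial_{\mathscr X}f(\bar x)$ consists of all $p$ with $(p,-1)\in N_{\mathscr X}((\bar x,f(\bar x)),\operatorname{epi}f)$. The *$\mathscr X$-singular subdifferential* $\partial^\infty_{\mathscr X}f(\bar x)$ is defined with $(p,0)$ in place of $(p,-1)$.

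**Proposition 2.2.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, let $\mathscr C$ be closed and convex, let $\bar x\in\mathscr C$, and let $\mathscr D$ be a closed neighborhood of $f(\bar x)$. Then $\partial^\infty_{\mathscr C\times\mathscr D}f(\bar x)=\{0\}$ and*

$$
\partial_{\mathscr C\times\mathscr D}f(\bar x)=\operatorname*{Lim\,sup}_{x\xrightarrow{\mathscr C}\bar x}\big[\partial^pf_{\mathscr C}(x)\cap\mathscr R(x,\mathscr C)\big]. \tag{2.2}
$$

*Proof.* The definitions are local, so we may take $\mathscr D=\mathbb R$. Let $(p,-\lambda)\in N^p((x,\alpha),\operatorname{epi}f_{\mathscr C})$ with $p\in\mathscr R(x,\mathscr C)$. Then $\lambda\ge0$. The points $(x+tp,\alpha+tL\|p\|)$ lie in $\operatorname{epi}f_{\mathscr C}$ for small $t>0$, whence $\|p\|\le L\lambda$. This proves the first assertion. If $\lambda>0$, then $\alpha=f(x)$ and $p/\lambda\in\partial^pf_{\mathscr C}(x)$. Together with the continuity of $f$, this gives (2.2). □

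**Definition 2.3.** A function $f:\mathbb R^n\to\mathbb R$ is *metrically regular* around $\bar x$ if there is $\tau>0$ such that

$$
\tau\,d(x,f^{-1}(y))\le|y-f(x)|\quad\text{for all }(x,y)\text{ near }(\bar x,f(\bar x)).
$$

The supremum of such $\tau$ is the *rate of surjection* $\operatorname{sur}f(\bar x)$. It is $0$ if no such $\tau$ exists. In the terminology of [6], this is metric regularity relative to $\mathbb R^n\times\mathbb R$.

**Remark 2.4.** We use the following known results, where $f$ is locally Lipschitz and $\mathscr C$ is closed and convex.

(i) Formula (1.1) holds [[2], Theorem 9.43 and Proposition 9.24].

(ii) The Clarke subdifferential is $\operatorname{conv}\partial f(x)=-\operatorname{conv}\partial(-f)(x)$ [[2], Theorem 9.61], which gives (1.2). For any $x,y$, there are $z\in[x,y]$ and $q\in\operatorname{conv}\partial f(z)$ with $f(y)-f(x)=\langle q,y-x\rangle$ [[7], Theorem 2.3.7].

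(iii) For $x\in\mathscr C$, one has $\partial^pf_{\mathscr C}(x)\subset\partial f(x)+N(x,\mathscr C)$ [[2], Corollary 10.9].

(iv) Given $x\in\mathscr C$ and $v\in\mathbb R^n$, there is a Lipschitz curve $\gamma:[0,\infty)\to\mathscr C$ with $\gamma(0)=x$ whose right derivative exists everywhere, is right-continuous, and satisfies

$$
\gamma'_+(t)=v-\Pi\big(v,N(\gamma(t),\mathscr C)\big).
$$

This is [[16], Theorem 3.1] for the maximal monotone operator $N(\cdot,\mathscr C)-v$.

We also need the usual stability of proximal subgradients under uniform perturbations.

**Lemma 2.5.** *Let $f$ be continuous, $p\in\partial^pf(x)$ and $\eta>0$. There is $\delta>0$ such that every continuous $g$ with $|g-f|\le\delta$ has a proximal subgradient in $\mathbb B(p,\eta)$ at some point of $\mathbb B(x,\eta)$.*

*Proof.* Let (2.1) hold on $\mathbb B(x,r)$, where $2(M+1)r\le\eta$, and put $\delta:=r^2/3$. The function $g(y)-\langle p,y-x\rangle+(M+1)\|y-x\|^2$ is smaller at $x$ than anywhere on the boundary of this ball. At an interior minimizer $y$, we get $p-2(M+1)(y-x)\in\partial^pg(y)$. □

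## 3. Piecewise smooth models and their refinements

In Sections 3 and 4, $W\subset\mathbb R^n$ is a nonempty bounded connected open set, $A:=\operatorname{cl}W$, and $0\notin A$. We put $L:=\max_{p\in A}\|p\|$ and fix a continuous function $\mu$ with

$$
d(0,\operatorname{conv}A)\le\mu(x)\le d(0,A)\quad\text{for all }x\in\mathbb R^n. \tag{3.1}
$$

We first choose the proximal subdifferential to be realized. Take pairwise disjoint countable dense sets $E_{q,\rho}\subset\mathbb R^n$, indexed by the pairs $(q,\rho)\in\mathbb Q^n\times\mathbb Q$ with $\rho>0$ and $\mathbb B(q,\rho)\subset W$. Let $E$ be their union. For $z\in E_{q,\rho}$, write $q_z:=q$ and $\rho_z:=\rho$, and define

$$
S(z):=\begin{cases}\operatorname{int}\mathbb B(q_z,\rho_z)&\text{if }z\in E,\\ \emptyset&\text{otherwise.}\end{cases} \tag{3.2}
$$

These choices are made once, independently of $\mu$. Note that $\operatorname{Lim\,sup}_{z\to x}S(z)=A$ for every $x$.

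For a tuple $\mathbf p=(p_1,\dots,p_m)\in(\mathbb R^n)^m$, put

$$
\|\mathbf p\|:=\max_i\|p_i\|,\qquad \sigma(\mathbf p):=d(0,\operatorname{conv}\{p_1,\dots,p_m\}).
$$

The function $\sigma$ is $1$-Lipschitz. Since $W$ is open and $0\notin A$, every $q\in W$ satisfies $\|q\|>d(0,A)$. Hence the open set

$$
\{\mathbf p\in W^m\mid\sigma(\mathbf p)>\mu(x)\} \tag{3.3}
$$

contains the connected diagonal $\{(q,\dots,q)\mid q\in W\}$. Let $\mathscr U_m(x)$ be the component of (3.3) containing the diagonal, and let $\mathscr U_m:=\{(x,\mathbf p)\mid\mathbf p\in\mathscr U_m(x)\}$.

**Remark 3.1.** (i) The set $\mathscr U_m$ is open. Indeed, given $\mathbf p\in\mathscr U_m(x)$, a small closed ball around $\mathbf p$ and a path from $\mathbf p$ to the diagonal form a compact connected subset of (3.3). This subset remains in (3.3) when $x$ is slightly changed.

(ii) Repeating and permuting entries preserves $\sigma$ and sends diagonals to diagonals. It therefore maps $\mathscr U_m(x)$ into the corresponding set $\mathscr U_{m'}(x)$.

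**Definition 3.2.** (i) A function $f$ has a *tip* at $z\in E$ if, for some $c>0$,

$$
f(z+h)=f(z)+\langle q_z,h\rangle+\rho_z\|h\|-c\|h\|^{3/2}+O(\|h\|^2)\quad\text{as }h\to0. \tag{3.4}
$$

(ii) Let $P\subset E$ be finite. A continuous mapping $\Phi=(\varphi_1,\dots,\varphi_m):\mathbb R^n\to\mathbb R^m$ is *$P$-admissible* if it is $C^\infty$ outside $P$ and

$$
\nabla\Phi(x):=(\nabla\varphi_1(x),\dots,\nabla\varphi_m(x))\in\mathscr U_m(x)\quad\text{for all }x\notin P.
$$

(iii) A pair $(f,P)$ is a *model* if $f=\min_i\varphi_i$ for some $P$-admissible $\Phi$ and $f$ has a tip at every point of $P$. The functions $\varphi_i$ are called *branches*.

(iv) Put $\omega_P(x):=\min\{1,d(x,P)^2\}$. A model $(\tilde f,\tilde P)$ is an *$\epsilon$-refinement* of $(f,P)$ if $\tilde P\supset P$ and $|\tilde f-f|\le\epsilon\,\omega_P$.

**Remark 3.3.** (i) If $f$ has a tip at $z$, then $\partial^pf(z)=S(z)$ and $\partial^p(-f)(z)=\emptyset$. The term $-c\|h\|^{3/2}$ is what excludes the boundary of the ball. If $(f,P)$ is a model and $|g-f|\le\omega_P$, then $g$ also has a tip at every point of $P$.

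(ii) If $(f,P)$ is a model, then $f$ is $L$-Lipschitz. For $x\notin P$, the subdifferential rule for a finite maximum gives $\partial^p(-f)(x)\subset-\operatorname{conv}\{\nabla\varphi_1(x),\dots,\nabla\varphi_m(x)\}$. In view of (i),

$$
\|v\|>\mu(x)\quad\text{for all }x\in\mathbb R^n\text{ and }v\in\partial^p(-f)(x). \tag{3.5}
$$

(iii) Each modification below is supported in a fixed compact set disjoint from $P$, and can be made arbitrarily small in the uniform norm. It thus preserves the existing tips, and can be made to satisfy $|\tilde f-f|\le\epsilon\,\omega_P$ for any given $\epsilon>0$.

Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$
\beta(t):=-\int_t^\infty(1-\sqrt s)\chi(s)\,ds,\qquad b_{z,\rho,r}(x):=\rho r\,\beta(\|x-z\|/r).
$$

The function $\beta$ is nondecreasing. The function $b_{z,\rho,r}$ is smooth outside $z$, is supported in $\mathbb B(z,r)$, and satisfies $|b_{z,\rho,r}|\le\rho r$ and $\|\nabla b_{z,\rho,r}\|\le\rho$. Moreover,

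$$
b_{z,\rho,r}(z+h)=b_{z,\rho,r}(z)+\rho\|h\|-\tfrac23\rho r^{-1/2}\|h\|^{3/2}\quad\text{for }\|h\|\le r/2. \tag{3.6}
$$

In particular, its radial second derivative is less than $-\rho/(2r)$ when $0<\|h\|<r/2$.

The first lemma changes the gradients of all branches at one point.

**Lemma 3.4.** *Let $\Phi$ be $P$-admissible, $z\notin P$, $\mathbf p\in\mathscr U_m(z)$ and $\epsilon>0$. There is a $P$-admissible $\tilde\Phi$, uniformly within $\epsilon$ of $\Phi$ and equal to $\Phi$ outside $\mathbb B(z,\epsilon)$, such that $\tilde\Phi(z)=\Phi(z)$ and $\nabla\tilde\Phi(z)=\mathbf p$.*

*Proof.* Join $\nabla\Phi(z)$ to $\mathbf p$ by a path $\Gamma$ in $\mathscr U_m(z)$. Choose $0<\delta<\min\{\epsilon,d(z,P)\}$ so that $(x,\mathbf p')\in\mathscr U_m$ whenever $\|x-z\|\le\delta$ and $d(\mathbf p',\Gamma)\le2\delta$. Put $c_\chi:=1+\max|\chi'|$. Pick points $\mathbf p^0=\nabla\Phi(z),\mathbf p^1,\dots,\mathbf p^l=\mathbf p$ of $\Gamma$ with consecutive distances at most $\delta/c_\chi$.

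Suppose that the current mapping has gradient $\mathbf p^{j-1}$ at $z$. Take $r\le\delta$ so small that its gradient is within $\delta$ of $\mathbf p^{j-1}$ on $\mathbb B(z,r)$. Add to its $i$th branch the function

$$
x\mapsto\chi(\|x-z\|/r)\,\langle p_i^j-p_i^{j-1},x-z\rangle.
$$

This function vanishes at $z$ and is bounded by $r\delta$, and its gradient has norm at most $\delta$. The new mapping is therefore admissible, and its gradient at $z$ is $\mathbf p^j$. After $l$ steps with small enough radii, we obtain $\tilde\Phi$. □

**Lemma 3.5.** *Let $(f,P)$ be a model, $z\notin P$ and $\epsilon,\eta>0$.*

(i) *If $z\in E$, then there is an $\epsilon$-refinement $(\tilde f,P\cup\{z\})$.*

(ii) *There are an $\epsilon$-refinement $(\tilde f,P)$ and $v\in\partial^p(-\tilde f)(z)$ with $\|v\|<\mu(z)+\eta$.*

*Proof.* (i) By Lemma 3.4, we may assume that every branch has gradient $q_z$ at $z$. Then $f(z+h)=f(z)+\langle q_z,h\rangle+O(\|h\|^2)$. Add $b_{z,\rho_z,r}$ to every branch. The compact set

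$$
\{z\}\times\{(q,\dots,q)\mid q\in\mathbb B(q_z,\rho_z)\}
$$

lies in the open set $\mathscr U_m$, so the result is $(P\cup\{z\})$-admissible for small $r$. By (3.6), its minimum has a tip at $z$.

(ii) By (3.1) and Carathéodory's theorem, some tuple in $W^{n+1}$ satisfies $\sigma<\mu(z)+\eta$. Join the diagonal to this tuple by a path in $W^{n+1}$. If $\sigma>\mu(z)$ along the whole path, let $\mathbf p$ be its endpoint. Otherwise, let $\mathbf p$ be a point shortly before the first time at which $\sigma=\mu(z)$. In both cases,

$$
\mathbf p\in\mathscr U_{n+1}(z)\quad\text{and}\quad\sigma(\mathbf p)<\mu(z)+\eta.
$$

Repeating a branch that is active at $z$, we may assume that $\varphi_i(z)=f(z)$ for $i\le n+1$. Extend $\mathbf p$ to an $m$-tuple by repeating $p_1$, and apply Lemma 3.4. The first $n+1$ branches of $\tilde f:=\min_i\tilde\varphi_i$ are still active at $z$. Choose convex weights with $\|\sum_{i\le n+1}\lambda_ip_i\|=\sigma(\mathbf p)$. The function $\sum_{i\le n+1}\lambda_i\tilde\varphi_i$ is smooth near $z$, majorizes $\tilde f$, and agrees with it at $z$. Hence $v:=-\sum_{i\le n+1}\lambda_ip_i$ belongs to $\partial^p(-\tilde f)(z)$. □

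The next lemma will remove all proximal subgradients outside $E$. Write

$$
\Delta_hg(x):=g(x+h)+g(x-h)-2g(x).
$$

**Lemma 3.6.** *Let $(f,P)$ be a model, $k\in\mathbb N$ and $\epsilon>0$. There are an $\epsilon$-refinement $(\tilde f,\tilde P)$ and $\delta>0$ such that, whenever $|g-\tilde f|\le\delta\,\omega_{\tilde P}$ and $x\in\mathbb B(0,k)\setminus\tilde P$,*

$$
\Delta_hg(x)<-k\|h\|^2\quad\text{for some }h\text{ with }0<\|h\|<1/k. \tag{3.7}
$$

*Proof.* *Step 1: points near tips.* If $z\in P$ and $|g-f|\le\omega_P$, then (3.4) gives

$$
\Delta_hg(z+h)=-c(2^{3/2}-2)\|h\|^{3/2}+O(\|h\|^2),
$$

uniformly in $g$. So there is $s\in(0,1]$ such that (3.7) holds for all these $g$ whenever $0<d(x,P)<s$.

*Step 2: new tips.* Consider the compact sets

$$
Q:=\{x\in\mathbb B(0,k)\mid d(x,P)\ge s\},\qquad Q':=Q+\tfrac s2\mathbb B. \tag{3.8}
$$

They are disjoint from $P$, and we may decrease $s$ so that they are nonempty. Let $M$ bound the Hessians of the branches on $Q'$. Choose a rational $\rho>0$ such that, for all $x\in Q'$ and all $i$,

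$$
\mathbb B(\nabla\varphi_i(x),2\rho)\subset W\quad\text{and}\quad\sigma(\nabla\Phi(x))>\mu(x)+2\rho. \tag{3.9}
$$

Take $r\in(0,s/4)$ small, with $M+1-\rho/(2r)<-k$.

Let $O$ be the set of points outside $P$ near which $f$ coincides with a single branch. It is open. It is also dense, because finitely many closed sets $\{f=\varphi_i\}$ cover $\mathbb R^n$. Choose distinct points $y_1,\dots,y_J\in O$ with $d(y_j,Q)<r/2$ such that the open balls of radius $r/2$ around them cover $Q$. Choose smooth cutoff functions $\chi_j$ with pairwise disjoint supports in $Q'$, with $\chi_j=1$ near $y_j$.

By (3.9) and the definition of $E$, there are $z_j\in E\cap O$ with $\rho_{z_j}=\rho$ and with $(z_j,q_{z_j})$ arbitrarily close to $(y_j,\nabla f(y_j))$. We take them so close that $Z:=\{z_1,\dots,z_J\}$ retains the distance and covering properties of the $y_j$, that $\chi_j=1$ near $z_j$, and that

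$$
\psi(x):=\sum_j\chi_j(x)\langle q_{z_j}-\nabla f(z_j),x-z_j\rangle
$$

satisfies $|\psi|\le r$, $\|\nabla\psi\|\le\rho$ and $\|\nabla^2\psi\|\le1$. Put $\tilde P:=P\cup Z$ and

$$
\tilde f:=f+\psi+\rho r\,\beta(d(\cdot,Z)/r)=\min_{i,j}\,(\varphi_i+\psi+b_{z_j,\rho,r}).
$$

The gradient of the branch $(i,j)$ differs from $\nabla\varphi_i$ by at most $2\rho$ on $Q'\setminus Z$, and equals it outside $Q'$. By (3.9), the segment from the repeated old gradient tuple to the new one stays in (3.3). Thus the new mapping is $\tilde P$-admissible, by Remark 3.1 (ii).

Near $z_j$, the function $f+\psi$ is smooth, with gradient $q_{z_j}$ at $z_j$. So $\tilde f$ has a tip there by (3.6). The difference $\tilde f-f$ is supported in $Q'$ and bounded by $(1+\rho)r$. For small $r$, the pair $(\tilde f,\tilde P)$ is therefore a $\min\{\epsilon,1\}$-refinement.

*Step 3: verification.* Let $x\in Q\setminus Z$. Choose $i$ with $\varphi_i(x)=f(x)$, and a point $z_j$ of $Z$ nearest to $x$. The branch $(i,j)$ majorizes $\tilde f$ and equals it at $x$. Since $0<\|x-z_j\|<r/2$, the second derivative of this branch at $x$ in the unit direction of $x-z_j$ is less than $M+1-\rho/(2r)<-k$. Hence $\tilde f$ satisfies (3.7) at $x$. By Step 1, it also does so at the other points of $\mathbb B(0,k)\setminus\tilde P$.

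Now apply Step 1 to $(\tilde f,\tilde P)$. This gives (3.7) on fixed punctured open neighborhoods of the points of $\tilde P$, for every $g$ with $|g-\tilde f|\le\omega_{\tilde P}$. The rest of $\mathbb B(0,k)\setminus\tilde P$ is compact. For fixed $h$, the strict inequality (3.7) persists under small changes of $x$ and small uniform changes of $g$. A finite covering now yields $\delta\in(0,1]$. □

The last step concerns curves. Fix a finite set $U$ of unit vectors such that every unit vector is within $1/4$ of $U$. For $u\in U$, a *$u$-arc* is a curve $\gamma:[0,t_1]\to\mathbb R^n$, with $t_1>0$, such that

$$
\|\gamma(t)-\gamma(t')-(t-t')u\|\le\tfrac12|t-t'|\quad\text{for all }t,t'. \tag{3.10}
$$

We measure the deviation of $g$ from an affine function of slope $q$ by

$$
e(g;z,q,r):=\frac1r\max_{\|h\|\le r}|g(z+h)-g(z)-\langle q,h\rangle|.
$$

**Lemma 3.7.** *Let $(f,P)$ be a model, $q\in W$, $u\in U$, $k\in\mathbb N$ and $\epsilon>0$. There are an $\epsilon$-refinement $(\tilde f,P)$ and $\delta>0$ with the following property. If $g$ is continuous and $|g-\tilde f|\le\delta$, then every $u$-arc $\gamma:[0,1/k]\to\mathbb B(0,k)$ contains a point $z$ with*

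$$
e(g;z,q,r)<1/k\quad\text{for some }r\in(0,1/k). \tag{3.11}
$$

*Proof.* The family $\mathscr G$ of these arcs is compact in the uniform norm. No arc is contained in $P$. By compactness, there is $s\in(0,1]$ such that every arc of $\mathscr G$ meets the set $Q$ defined by (3.8). Let $Q'$ also be as in (3.8).

*Step 1: a discrete control system.* Choose a basis of $(\mathbb R^n)^m$ in which each tuple has one nonzero entry, this entry being a unit vector $\xi$ with $\langle\xi,u\rangle\ge3/4$. Repeat this basis periodically to get a sequence $\mathbf e_1,\mathbf e_2,\dots$.

Since $\mathscr U_m$ is open, a partition of unity and a cutoff in $x$ give a smooth function $\theta:\mathscr U_m\to[0,\infty)$ which is positive for $x\in Q$, vanishes for $x\notin Q'$, and satisfies

$$
\|\mathbf p'-\mathbf p\|\le\theta(x,\mathbf p)\ \Longrightarrow\ \mathbf p'\in\mathscr U_m(x). \tag{3.12}
$$

For $x\in Q$, define the increasing sequence of sets

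$$
T_0(x):=\{\nabla\Phi(x)\},\qquad T_l(x):=\{\mathbf p+t\,\theta(x,\mathbf p)\mathbf e_l\mid\mathbf p\in T_{l-1}(x),\ |t|\le1\}.
$$

Put $\mathbf q:=(q,\dots,q)$. The connected open set $\mathscr U_m(x)$ contains a polygonal path from $\nabla\Phi(x)$ to $\mathbf q$ whose edges are parallel to basis vectors. On this path, $\theta(x,\cdot)$ has a positive minimum. We can thus follow the path in finitely many steps, taking $t=0$ whenever $\mathbf e_l$ is not parallel to the current edge. So $\mathbf q\in T_l(x)$ for some $l$.

For a fixed finite sequence of values $t$, the endpoint depends continuously on $x$. By the compactness of $Q$, there is a single $l_0$ with

$$
d(\mathbf q,T_{l_0}(x))<\frac1{2k}\quad\text{for all }x\in Q. \tag{3.13}
$$

*Step 2: realization along all arcs.* We claim that, for each $l\ge0$ and $\eta>0$, there is a $P$-admissible $\Phi_l$, equal to $\Phi$ outside $Q'$ and uniformly within $\eta$ of $\Phi$, with the following property. Whenever $x\in Q$ lies on an arc $\gamma\in\mathscr G$ and $\mathbf p\in T_l(x)$, the same arc contains a point $z\in Q'$ with

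$$
\|z-x\|<\eta\quad\text{and}\quad\|\nabla\Phi_l(z)-\mathbf p\|<\eta. \tag{3.14}
$$

For $l=0$, take $\Phi_0=\Phi$ and $z=x$. Let $l\ge1$. The set $K:=\{(x,\mathbf p)\mid x\in Q,\ \mathbf p\in T_{l-1}(x)\}$ is compact in $\mathscr U_m$. Choose $0<\eta'<\min\{\eta,s\}/4$ so that

$$
|\theta(z,\mathbf p')-\theta(x,\mathbf p)|<\eta/4
$$

whenever $(x,\mathbf p)\in K$, $(z,\mathbf p')\in\mathscr U_m$, $\|z-x\|<2\eta'$ and $\|\mathbf p'-\mathbf p\|<2\eta'$. Take $\Phi_{l-1}$ corresponding to $\eta'$. The function $\vartheta(y):=\theta(y,\nabla\Phi_{l-1}(y))$, extended by zero to $P$, is smooth and supported in $Q'$.

Let the nonzero entry $\xi$ of $\mathbf e_l$ be in position $i$. Define $\Phi_l$ by adding

$$
r\,\vartheta(y)\sin(\langle\xi,y\rangle/r)
$$

to the $i$th branch of $\Phi_{l-1}$. Uniformly on $Q'$, as $r\to0^+$,

$$
\nabla\Phi_l(y)=\nabla\Phi_{l-1}(y)+\cos(\langle\xi,y\rangle/r)\,\vartheta(y)\,\mathbf e_l+O(r). \tag{3.15}
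$$

By (3.12), the points $(y,\nabla\Phi_{l-1}(y)+t\vartheta(y)\mathbf e_l)$ with $y\in Q'$ and $|t|\le1$ form a compact subset of $\mathscr U_m$. So, for small $r$, the mapping $\Phi_l$ is admissible and within $\eta$ of $\Phi$.

Let $x\in Q$ lie on $\gamma\in\mathscr G$, and consider $\mathbf p+t\theta(x,\mathbf p)\mathbf e_l\in T_l(x)$ with $\mathbf p\in T_{l-1}(x)$. Let $z'$ be the point of $\gamma$ given by the induction hypothesis for $\mathbf p$. By (3.10), the function $\langle\xi,\gamma(\cdot)\rangle$ increases at rate at least $1/4$, and $\gamma$ is $3/2$-Lipschitz. If $8\pi r\le1/k$, then $\gamma$ contains a point $z$ with

$$
\|z-z'\|\le12\pi r\quad\text{and}\quad\cos(\langle\xi,z\rangle/r)=t.
$$

For small $r$, we have $\|z-x\|<2\eta'$, so $z\in Q'$. The uniform continuity of $\nabla\Phi_{l-1}$ on $Q'$ also gives $\|\nabla\Phi_{l-1}(z)-\mathbf p\|<2\eta'$ for small $r$. By (3.15),

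$$
\|\nabla\Phi_l(z)-\mathbf p-t\theta(x,\mathbf p)\mathbf e_l\|\le2\eta'+\eta/4+O(r)<\eta.
$$

None of the restrictions on $r$ depends on $\gamma$, $x$, $\mathbf p$ or $t$. This proves the claim.

*Step 3: conclusion.* Apply the claim with $l=l_0$ and a small $\eta\le1/(2k)$. Let $\tilde f$ be the minimum of the branches of $\Phi_{l_0}$. For small $\eta$, this is an $\epsilon$-refinement. By (3.13) and (3.14), each $\gamma\in\mathscr G$ has a point $\gamma(t)\notin P$ at which the gradients of all branches are at distance less than $1/k$ from $q$. Near this point, $\tilde f-\langle q,\cdot\rangle$ is Lipschitz with a constant less than $1/k$. Hence $e(\tilde f;\gamma(t),q,r)<1/k$ for some $r\in(0,1/k)$.

With $t$ and $r$ fixed, this inequality persists under small uniform changes of the function and of the arc. The compactness of $\mathscr G$ gives $\delta$. □

## 4. Limiting subdifferential relative to a set and flatness along arcs

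There are uncountably many convex sets, so they cannot be handled one at a time in the construction. We show that a single property takes care of all of them.

**Definition 4.1.** A continuous function $f$ is *$W$-flat along arcs* if, for all $q\in W$, $u\in U$ and $\eta>0$, every $u$-arc contains a point $z$ such that $e(f;z,q,r)<\eta$ for some $r\in(0,\eta)$.

For a closed convex set $\mathscr C$ and $\bar x\in\mathscr C$, put

$$
\Sigma_A(\bar x,\mathscr C):=\operatorname*{Lim\,sup}_{x\xrightarrow{\mathscr C}\bar x}\big[(A+N(x,\mathscr C))\cap\mathscr R(x,\mathscr C)\big]. \tag{4.1}
$$

**Theorem 4.2.** *Let $f$ be Lipschitz and $W$-flat along arcs, with $\partial f(x)\subset A$ for all $x$. Then, for every closed convex set $\mathscr C$ and every $\bar x\in\mathscr C$,*

$$
\partial_{\mathscr C\times\mathbb R}f(\bar x)=\Sigma_A(\bar x,\mathscr C).
$$

*Proof.* The inclusion "$\subset$" follows from (2.2) and Remark 2.4 (iii). For the converse, we first prove that

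$$
x\in\mathscr C,\quad p\in W+N(x,\mathscr C)\quad\Longrightarrow\quad(x,p)\in\operatorname{cl}\operatorname{gph}\partial^pf_{\mathscr C}. \tag{4.2}
$$

*Case 1.* $p-W\subset N(x,\mathscr C)$. Then $p-\operatorname{conv}A\subset N(x,\mathscr C)$. For $y\in\mathscr C$, Remark 2.4 (ii) provides $q\in\operatorname{conv}A$ with

$$
f(y)-f(x)=\langle q,y-x\rangle\ge\langle p,y-x\rangle.
$$

Thus $p\in\partial^pf_{\mathscr C}(x)$.

*Case 2.* $p-W\not\subset N(x,\mathscr C)$. The connected open set $p-W$ then contains a boundary point of $N(x,\mathscr C)$. Taking $v\notin N(x,\mathscr C)$ close to that point, we get $\Pi(v,N(x,\mathscr C))\in p-W$. Let $\gamma$ be the curve of Remark 2.4 (iv), and put

$$
\nu(t):=\Pi\big(v,N(\gamma(t),\mathscr C)\big),\qquad q:=p-\nu(0)\in W.
$$

The right derivative $v-\nu(t)$ is right-continuous at $0$ and nonzero there. After a linear change of time that normalizes $\gamma'_+(0)$, every sufficiently short initial piece of $\gamma$ is therefore a $u$-arc for some $u\in U$.

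Given $\eta>0$, take such a piece on which $\|\gamma(t)-x\|<\eta$ and $\|\nu(t)-\nu(0)\|<\eta$. By flatness, it contains a point $z=\gamma(t)$ with $e(f;z,q,r)<\eta$ for some $r\in(0,\eta)$. On $\mathscr C\cap\mathbb B(z,r)$, consider the function

$$
y\mapsto f(y)-f(z)-\langle q+\nu(t),y-z\rangle+\frac\eta r\|y-z\|^2.
$$

It vanishes at $z$. Since $\nu(t)\in N(z,\mathscr C)$, it is positive when $\|y-z\|=r$. So it has a minimizer $y$ with $\|y-z\|<r$, and

$$
q+\nu(t)-\frac{2\eta}r(y-z)\in\partial^pf_{\mathscr C}(y).
$$

This vector is within $3\eta$ of $p$, and $\|y-x\|<2\eta$. This proves (4.2).

We now add the radial constraint. By (2.2), the graph $G$ of $\partial_{\mathscr C\times\mathbb R}f$ is closed. It thus suffices to prove that $(x,p)\in G$ whenever

$$
x\in\mathscr C,\qquad p=q+\nu\in\mathscr R(x,\mathscr C),\qquad q\in A,\qquad\nu\in N(x,\mathscr C).
$$

Fix $t>0$ with $w:=x+tp\in\mathscr C$, and note that $x=\Pi(w-tq,\mathscr C)$. For $w'\in\operatorname{ri}\mathscr C$ and $q'\in W$, put

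$$
x':=\Pi(w'-tq',\mathscr C),\qquad p':=(w'-x')/t.
$$

Then $p'\in q'+N(x',\mathscr C)$, and $(x',p')\to(x,p)$ as $(w',q')\to(w,q)$. So we only need $(x',p')\in G$.

By (4.2), there are $(x_k,p_k)\to(x',p')$ with $p_k\in\partial^pf_{\mathscr C}(x_k)$. Replace $p_k$ by its projection onto the subspace parallel to $\operatorname{aff}\mathscr C$. It remains a proximal subgradient, and it still tends to $p'$ because $p'$ lies in that subspace. Now $x_k+tp_k\in\operatorname{aff}\mathscr C$ tends to $w'\in\operatorname{ri}\mathscr C$, so it belongs to $\mathscr C$ for large $k$. By convexity, $p_k\in\mathscr R(x_k,\mathscr C)$, and hence $(x',p')\in G$. □

## 5. Subdifferentials relative to a set and the metric regularity of single-valued mappings

We can now prove the main result. Recall that the multifunction $S$ in (3.2) and the sets $\Sigma_A(x,\mathscr C)$ in (4.1) do not involve $\mu$.

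**Theorem 5.1.** *Let $W\subset\mathbb R^n$ be nonempty, bounded, connected and open, and suppose that $0\notin A:=\operatorname{cl}W$. For a continuous function $\mu:\mathbb R^n\to[0,\infty)$, the following are equivalent:*

(i) *$d(0,\operatorname{conv}A)\le\mu(x)\le d(0,A)$ for all $x$;*

(ii) *there is a Lipschitz function $f$ with $\partial f(x)=A$ and $\operatorname{sur}f(x)=\mu(x)$ for all $x$;*

(iii) *there is a Lipschitz function $f$ from $\mathbb R^n$ onto $\mathbb R$ such that $\operatorname{sur}f=\mu$, $\partial^pf=S$, and*

$$
\partial_{\mathscr C\times\mathscr D}f(x)=\Sigma_A(x,\mathscr C),\qquad\partial^\infty_{\mathscr C\times\mathscr D}f(x)=\{0\} \tag{5.1}
$$

*for every closed convex set $\mathscr C$, every $x\in\mathscr C$, and every closed neighborhood $\mathscr D$ of $f(x)$.*

*Proof.* The implication (iii) $\Rightarrow$ (ii) holds because the outer limit of $S$ is $A$ at every point. The implication (ii) $\Rightarrow$ (i) is (1.2).

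(i) $\Rightarrow$ (iii). Fix a countable dense set $E'$ disjoint from $E$. Consider the following countably many requirements on a continuous function $g$:

- (a) for each $z\in E$: $g$ has a tip at $z$;
- (b) for each $z\in E'$ and $k\in\mathbb N$: there are $x\in\mathbb B(z,1/k)$ and $v\in\partial^p(-g)(x)$ with $\|v\|<\mu(z)+2/k$;
- (c) for each $k\in\mathbb N$: (3.7) holds at every $x\in\mathbb B(0,k)\setminus E$;
- (d) for each $q\in W\cap\mathbb Q^n$, $u\in U$ and $k\in\mathbb N$: every $u$-arc $\gamma:[0,1/k]\to\mathbb B(0,k)$ contains a point satisfying (3.11).

Given one requirement, a model and $\epsilon>0$, there are an $\epsilon$-refinement $(\tilde f,\tilde P)$ and $\delta\in(0,1]$ such that every continuous $g$ with $|g-\tilde f|\le\delta\,\omega_{\tilde P}$ meets that requirement. For (a), this follows from Lemma 3.5 (i) and Remark 3.3 (i), no change being needed if $z\in P$. For (b), it follows from Lemmas 3.5 (ii) and 2.5. For (c) and (d), it follows from Lemmas 3.6 and 3.7, respectively.

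Enumerate the requirements by $j=1,2,\dots$. Start from $f_0:=\langle q_0,\cdot\rangle$ with $q_0\in W$, and put $P_0:=\emptyset$ and $\delta_0:=1$. Obtain $(f_j,P_j)$ and $\delta_j$ by applying the preceding paragraph to the $j$th requirement, the model $(f_{j-1},P_{j-1})$, and

$$
\epsilon=2^{-j}\min\{\delta_0,\dots,\delta_{j-1}\}.
$$

The functions $f_j$ converge uniformly to an $L$-Lipschitz function $f$. Since $\omega_{P_j}$ is nonincreasing in $j$,

$$
|f-f_j|\le\sum_{i>j}2^{-i}\delta_j\,\omega_{P_{i-1}}\le\delta_j\,\omega_{P_j}\quad\text{for all }j\ge0.
$$

Hence $f$ meets all the requirements. It maps onto $\mathbb R$, because $|f-f_0|\le1$ and $q_0\ne0$.

By (a), $\partial^pf=S$ on $E$. If $f$ had a proximal subgradient at some $x\notin E$, then (2.1) would give $\Delta_hf(x)\ge-2M\|h\|^2$ for all small $h$. This contradicts (c) for large $k$. Thus $\partial^pf=S$ everywhere, and so $\partial f\equiv A$.

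By (3.5) for the models $f_j$, Lemma 2.5 applied to $-f$, and the continuity of $\mu$, every $v\in\partial^p(-f)(x)$ satisfies $\|v\|\ge\mu(x)$. Passing to outer limits gives $d(0,\partial(-f)(x))\ge\mu(x)$. Requirement (b), with $z\to x$ and $k\to\infty$, gives the opposite inequality. By (1.1),

$$
\operatorname{sur}f(x)=\min\{d(0,A),\mu(x)\}=\mu(x).
$$

Finally, let $q\in W$ and $\eta>0$, and let $\gamma:[0,t_1]\to\mathbb R^n$ be a $u$-arc. Choose $q'\in W\cap\mathbb Q^n$ within $\eta/2$ of $q$. Choose $k$ with $1/k<\min\{\eta/2,t_1\}$ such that $\mathbb B(0,k)$ contains the arc. Applying (d) to $q'$ and $\gamma|_{[0,1/k]}$, we find a point $z$ of the arc and $r\in(0,\eta)$ with $e(f;z,q,r)<\eta$. Thus $f$ is $W$-flat along arcs, and (5.1) follows from Theorem 4.2 and Proposition 2.2. □

**Corollary 5.2.** *Let $n\ge2$ and $0<a<1$. To every closed set $Z\subset\mathbb R^n$, possibly empty, one can assign a $1$-Lipschitz function $f^Z$ from $\mathbb R^n$ onto $\mathbb R$ so that:*

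(i) *$\partial f^Z(x)=\{p\mid a\le\|p\|\le1\}$ for every $x$;*

(ii) *the mapping $\partial^pf^Z$ is independent of $Z$, and so are $\partial_{\mathscr C\times\mathbb R}f^Z$ and $\partial^\infty_{\mathscr C\times\mathbb R}f^Z$ for every closed convex set $\mathscr C$;*

(iii) *$f^Z$ is metrically regular around $x$ if and only if $x\notin Z$.*

*In particular, $f^\emptyset$ is metrically regular everywhere and $f^{\mathbb R^n}$ is metrically regular nowhere.*

*Proof.* The set $W:=\{p\mid a<\|p\|<1\}$ is connected for $n\ge2$. Its closure $A$ satisfies $d(0,\operatorname{conv}A)=0$ and $d(0,A)=a$. Apply Theorem 5.1 with $\mu(x):=\min\{a,d(x,Z)\}$. □

The next proposition shows that the corollary fails for $n=1$, fails with the Fréchet subdifferential in place of the proximal one, and fails for $a=1$. Its arguments are standard; the third is the classical semiconcavity argument for the eikonal equation.

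**Proposition 5.3.** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz.*

(i) *If $n=1$, then $\operatorname{sur}f(x)=d(0,\operatorname{conv}\partial f(x))$ for all $x$.*

(ii) *Any Lipschitz function with the same Fréchet subdifferential as $f$ at every point has the same rate of surjection as $f$.*

(iii) *If all limiting subgradients of $f$ have norm $1$, then $f$ is metrically regular around every point of an open set of full measure.*

*Proof.* (i) If $\operatorname{sur}f(x)=0$, use (1.2). Otherwise, $f$ has no local extremum near $x$, so it is monotone there. The elements of $\partial f(x)$ then have one sign, and the two bounds in (1.2) coincide.

(ii) By Rademacher's theorem, the two functions have equal gradients almost everywhere. Hence they differ by a constant.

(iii) By Remark 2.4 (ii), $f$ is $1$-Lipschitz. Fix $x$. For $0<\lambda<1$ and $\epsilon>0$, the function $f(y)+\lambda\sqrt{\|y-x\|^2+\epsilon^2}$ has no local minimizer, since one would give a subgradient of norm less than $1$. Its minimum over $\mathbb B(x,1)$ is therefore attained on the boundary. Letting $\lambda\to1$ and $\epsilon\to0$, we find $y$ with $\|y-x\|=1$ and $f(y)\le f(x)-1$. For every $h$,

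$$
f(x+h)\le f(y)+\|x-y+h\|\le f(x)+\langle x-y,h\rangle+\tfrac12\|h\|^2.
$$

Thus $\frac12\|\cdot\|^2-f$ has a supporting affine function at every point, and so is convex. It follows that $f$ is strictly differentiable almost everywhere. At such points, (1.2) gives $\operatorname{sur}f=1$. The set of points of metric regularity is open by definition. □

We end the section by making the common subdifferentials explicit for some sets.

**Example 5.4.** Let $f=f^Z$ be as in Corollary 5.2, and let $A=\{p\mid a\le\|p\|\le1\}$. Formula (4.1) gives the following values, whatever $Z$ is.

- If $x\in\operatorname{int}\mathscr C$, then $\partial_{\mathscr C\times\mathbb R}f(x)=A$.
- If $\mathscr C$ is a proper affine subspace parallel to a linear subspace $V$, then $\partial_{\mathscr C\times\mathbb R}f(x)=(A+V^\perp)\cap V=\mathbb B\cap V$ for $x\in\mathscr C$.
- If $\mathscr C=\{x\mid x_n\ge0\}$ and $x_n=0$, then $\partial_{\mathscr C\times\mathbb R}f(x)=A\cup\{p\in\mathbb B\mid p_n\ge0\}$.

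Now take $Z=\mathscr C=\mathbb R^n$ and $\mathscr D=f(\mathscr C)=\mathbb R$. The assumptions of [[6], Theorem 5.4] hold. Its necessary condition is satisfied uniformly, since $d(0,\partial_{\mathscr C\times\mathscr D}f(x))=a$ for all $x$, and $a$ may be arbitrarily close to the Lipschitz constant $1$. Nevertheless, $f$ is not metrically regular around any point.

## 6. Conclusion

For Lipschitz functions of at least two variables, metric regularity has no necessary and sufficient condition that involves only the proximal subdifferential and the $\mathscr C\times\mathbb R$-subdifferentials. This remains true if the condition may use all points and all closed convex sets $\mathscr C$. For the constant limiting subdifferentials in Theorem 5.1, every continuous rate of surjection allowed by (1.2) occurs with the same data. The information on $-f$ contained in the coderivative condition of [[6], Theorem 5.4 (ii)] therefore cannot be recovered by varying the convex set $\mathscr C$. We have not determined which discontinuous rates can occur, nor what can be recovered from sets $\mathscr D$ that have the function value as a boundary point.
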